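# The Price of Simultaneous Moves: Exact Loss of LSPI Fixed Points with Gaussian Features and Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the quality of the strategies obtained from the fixed points of Least Squares Policy Iteration (LSPI) in large discounted zero-sum Markov Games. Rewards and features are independent Gaussians, the projection has uniform weights, and the transition kernel has few short loops and no hubs, as in Garnets. Let $\varepsilon$ be the fraction of the reward variance that the features and the data leave unexplained. With exact rewards and $d$ features for $N$ state-action triples, $\varepsilon=1-d/N$.

For a fixed number of actions and small $\varepsilon$, the greedy strategy loses $\Theta(\varepsilon)$ in a Markov Decision Process but $\Theta(\sqrt\varepsilon)$ in a simultaneous-move game. In the limit of many actions, it loses $\sqrt{\pi\varepsilon}$ times as much as uniformly random play. It is therefore *worse than random play* when $d/N<1-1/\pi$. Capping the action probabilities lowers this ratio to $\sqrt\varepsilon$, which is optimal among algorithms that see the rewards only through the features. The proofs rest on a comparison theorem that describes all zeros of the projected Bellman residual at once.

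## 1. Introduction

In a two-player zero-sum Markov Game (MG), two agents with opposite interests choose actions simultaneously and jointly drive a system from state to state (Shapley, 1953). A Markov Decision Process (MDP) is the case where one of them has a single action. With linear function approximation, a standard method for both is LSPI (Lagoudakis & Parr, 2002; 2003). Pérolat et al. (2016) identified it, up to a choice of gradient, with Newton's method on the Projected Optimal Bellman Residual (POBR), and softened it with a line search.

Their work leaves two questions about the target of these algorithms. The first is how good the strategy given by a minimizer of the POBR is. The second comes from their experiments on Garnets with Gaussian features, where $d=0.2N$ features sufficed for MDPs while games were run with $d=0.8N$. They could not explain why games were so much harder. They suggested that simultaneous moves, or evaluation against a best response, might be responsible.

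Other work has treated the convergence of tabular Newton schemes (Badger et al., 2025) and the geometry of the unprojected residual (Lee & Yang, 2026). The POBR may have no zero or several, and sufficient conditions for uniqueness are known (de Farias & Van Roy, 2000; Lim & Lee, 2025). High-dimensional formulas exist for the evaluation of a fixed policy, which is a linear problem (Bordelon et al., 2023; Brellmann et al., 2024). Action gaps are known to give fast rates in MDPs (Farahmand, 2011), and Maiti et al. (2023) give instance-dependent sample bounds for small matrix games. These results do not give the loss of an LSPI strategy against a best response.

We answer both questions in a Gaussian model of those experiments. As a tool, we first derive an asymptotically exact formula for this loss (Section 3). Our first main result is a quadratic separation between MDPs and simultaneous-move games (Section 4). Our second concerns games with many actions. It gives the threshold $1-1/\pi$ and shows that softening the *strategy* gains a factor $\sqrt\pi$, which is optimal (Section 5).

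## 2. Background

Each state offers $A_1$ actions (rows) to the maximizer and $A_2$ actions (columns) to the minimizer. Put $m=A_1A_2$, and let $N$ be the number of triples $x=(s,i,j)$. A vector $Q\in\mathbb R^N$ defines a matrix $Q(s)$ at each state. We write $|\cdot|$ for the Euclidean norm and $\operatorname{avg}$ for the average over triples. For a kernel $p$ and a discount $\gamma\in(0,1)$, let

$$UQ(x)=\gamma\sum_{s'}p(s'|x)\operatorname{val}Q(s'),$$

where $\operatorname{val}$ is the minimax value. For a reward $f$ and $\beta\in[0,1]$, let $Q_\beta[f]$ solve $Q=f+\beta UQ$. This is the optimal $Q$-function at discount $\beta\gamma$. Put $W_\beta[f]=Q_\beta[f]-f$ and $Q^*[f]=Q_1[f]$. These maps are positively homogeneous in $f$.

Let $Q_{\mu,\nu}[f]$ be the $Q$-function of a pair of stationary strategies at discount $\gamma$, and let $Q_\mu=\min_\nu Q_{\mu,\nu}$. The loss of $\mu$ against a best response is

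$$\operatorname{Loss}(\mu;r)=\operatorname{avg}\big(Q^*[r]-Q_\mu[r]\big).$$

Given a nonempty compact convex set $\mathcal C$ of distributions over rows, $\mu$ is *$\mathcal C$-greedy* for $Q$ if each $\mu(s)$ maximizes $\min_j(\mu(s)^\top Q(s))_j$ over $\mathcal C$. When $\mathcal C$ is the whole simplex, we say *greedy*.

**Features and data.** Fix $\delta\in(0,1]$ and $d=\lfloor\delta N\rfloor$. The feature matrix $\Phi\in\mathbb R^{N\times d}$ and the reward $r$ have independent standard Gaussian entries. Let $V=\operatorname{Span}(\Phi)$, with orthogonal projection $\Pi$.

The kernel is known. The reward is observed with independent Gaussian noise of variance $\tau^2\ge0$, and $\hat r$ denotes the observation rescaled to unit variance. A *zero of the POBR* is a $Q\in V$ such that

$$\Pi(Q-\hat r-UQ)=0 .$$

This is the fixed-point equation of LSPI, with or without a learning rate. The unexplained fraction of the reward variance is

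$$\varepsilon=1-\frac{\delta}{1+\tau^2}.$$

An algorithm is *feature-based* if it sees the rewards only through $\Phi^\top\hat r$. It may use $p$, $\Phi$ and random bits freely. LSPI, softened LSPI and fitted $Q$-iteration are feature-based. When $\delta=1$, so is every algorithm that observes $\hat r$.

**Kernels.** Start a play from a uniformly random triple, let $s_0,s_1,\dots$ be its states, and define

$$\ell=\sup\sum_{0\le t<u}\gamma^{t+u}\Pr(s_t=s_u),\qquad \Gamma=\max_{s'}\sum_xp(s'|x).$$

The supremum is over stationary, possibly correlated, joint strategies. A quantity is *negligible* if it is $O(e^{-c\sqrt{\log N}})$ for some $c>0$. A sequence of kernels with $N\to\infty$ and fixed $A_1,A_2$ is *regular* if $\ell$ is negligible and $\Gamma\le(\log N)^{O(1)}$.

A *Garnet* gives each triple, independently, a fixed number of uniformly chosen successors with random weights (type 1 in Pérolat et al., 2016). Garnets are regular with high probability (Appendix B.3).

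## 3. Minimizers of the POBR with Gaussian Features

### 3.1. The Zeros of the POBR

Take $\delta<1$ and put $\kappa=(1-\delta)/\delta$. Here and in the proofs, $\delta$ stands for $d/N$. For a reward $f$, let $R=R(Q)=Q-f-UQ$. When $Q$ and $R$ are nonzero, define

$$\lambda=\frac{|Q|}{\sqrt\kappa\,|R|},\qquad \beta=\frac\lambda{1+\lambda},\qquad \xi=\frac Q\lambda+R,\qquad Y=f+UQ .$$

Since $\xi=Q/\beta-Y$, homogeneity gives

$$Q=\beta\,Q_\beta[f+\xi],\qquad Y=f+W_\beta[f+\xi].\tag{1}$$

At a zero of the POBR we have $Q\perp R$, and hence

$$\langle\xi,Y\rangle=\delta(\lambda\kappa-1)|\xi|^2,\qquad |Y|^2=\delta(1+\lambda^2\kappa)|\xi|^2.\tag{2}$$

By (1), each zero solves a game whose reward is perturbed by $\xi$. The next theorem says that, for all zeros at once, $\xi$ is close to a rescaled typical Gaussian vector. For a closed set $\mathcal G\subset\mathbb R^N$, let $p_{\mathcal G}$ be the standard Gaussian measure of its complement.

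**Theorem 1.** *Fix $\gamma,\delta\in(0,1)$. There are $c,C>0$ with the following property. Take any MG with $\ell\le\delta/2$, or any MG at all if $\gamma\le2\sqrt2-2$. Let the reward be $f=\bar r+N^{-10}\zeta$, where $\bar r$ is fixed with $1\le|\bar r|\le N$, and $\zeta$ is standard Gaussian and independent of $\Phi$. Fix a closed set $\mathcal G$. With probability at least $1-N^Cp_{\mathcal G}-Ce^{-cN}$, every zero of the POBR has $Q\ne0$, $R\neq0$, and*

$$|\xi-\sigma g|\le N^{-2}|\xi|\quad\text{for some }\sigma>0,\ g\in\mathcal G .$$

*Proof.* See Appendix A. □

The form of the statement is suggested by vector approximate message passing (Rangan et al., 2019). The proof counts zeros by the Kac–Rice method, as Fyodorov & Khoruzhenko (2016) do for random vector fields. It requires neither convexity nor a Euclidean contraction.

### 3.2. The Loss of the Resulting Strategy

Let $g,g'$ be independent standard Gaussian vectors, and put

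$$\theta(\beta)=\frac\kappa N\,\mathbb E|W_\beta[g]|^2,\qquad\bar\theta=\max_{\beta\le\delta}\theta(\beta),$$

$$\varrho=\sqrt{(1-\varepsilon)(1-\theta(\delta))},\qquad\bar\varrho=\sqrt{1-\varrho^2}.$$

**Theorem 2.** *Fix $\gamma,\delta,\tau,\mathcal C$ and a regular sequence of kernels with $\limsup\bar\theta<1$. Let $\mu^\circ$ be $\mathcal C$-greedy for $Q_\delta[g]$. With probability tending to one, the POBR has a zero, and every $\mathcal C$-greedy strategy $\mu$ of every zero satisfies*

$$\operatorname{Loss}(\mu;r)=\mathbb E\operatorname{Loss}(\mu^\circ;\varrho g+\bar\varrho g')+o(1).$$

*For Garnets with $A_1=A_2$, we have $\bar\theta\le1/2+o(1)$ in probability, whatever $\gamma$ and $\delta$.*

*Proof.* See Appendix B. □

The minimizers of the POBR are thus its zeros. They perform like an exact planner that uses the discount $\delta\gamma$ and a reward with correlation $\varrho$ with the true one. Independent errors in $Q$-values, which Thrun & Schwartz (1993) took as a modelling assumption, are the precedent for the noise in this description.

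## 4. Comparison of MDPs and MGs

**Theorem 3.** *Fix $\gamma$ and $A\ge2$. There are $c,C,\varepsilon_0>0$ such that the following holds for fixed $\delta,\tau$ with $0<\varepsilon\le\varepsilon_0$ and for every regular sequence of kernels. With probability tending to one, the POBR has a zero, and every greedy strategy $\mu$ of every zero satisfies*

$$c\,\varepsilon\le\operatorname{Loss}(\mu;r)\le C\varepsilon\qquad\text{in an MDP with }A\text{ actions},$$

$$c\sqrt\varepsilon\le\operatorname{Loss}(\mu;r)\le C\sqrt\varepsilon\qquad\text{in a game with }A\times A\text{ actions}.$$

*In the game, every feature-based algorithm has expected loss at least $c\sqrt\varepsilon-o(1)$.*

*Proof.* See Appendix C. □

The two explanations proposed by Pérolat et al. act together. The unexplained reward has size $\sqrt\varepsilon$, and in an MDP it averages out. Simultaneous moves create mixed equilibria, at which the opponent is indifferent between several actions. A best response resolves this indifference using the unexplained reward, and so gains at first order.

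## 5. Softened Strategies in Games with Many Actions

Let $A_1=A_2=A$ and $\alpha=(\log A)^{-1/4}$. A *capped* strategy is a $\mathcal C$-greedy strategy for

$$\mathcal C=\{\mu:\ \mu_i\le(1+\alpha)/A\text{ for all }i\}.$$

Like a greedy strategy, it is computed by one linear program per state. Put

$$u_A=\sqrt{\frac{2\log A}A},\qquad\Lambda_A=\frac{\gamma}{1-\gamma}\,u_A .$$

**Theorem 4.** *Fix $\gamma,\delta,\tau$ with $\varepsilon>0$, and a tolerance $\iota>0$. For all sufficiently large $A$ and every regular sequence of $A\times A$ games, the following holds with probability tending to one as $N\to\infty$. The POBR has a zero, and $\operatorname{Loss}(\mu;r)/\Lambda_A$ is within $\iota$ of*

- *$1$, for the uniform strategy;*
- *$\sqrt{\pi\varepsilon}$, for every greedy strategy of every zero;*
- *$\sqrt\varepsilon$, for every capped strategy of every zero.*

*Moreover, every feature-based algorithm has expected loss at least $(\sqrt\varepsilon-\iota)\Lambda_A-o(1)$.*

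*Proof.* See Appendix C. □

With exact rewards and many actions, the greedy strategy is worse than random play for $\delta<1-1/\pi\approx0.68$ and better for $\delta>1-1/\pi$. The threshold depends neither on the discount nor on the regular kernel. The capped strategy of the same $Q$-function beats random play for every $\delta>0$.

The theorem also covers tabular learning. With $\delta=1$ and $n$ observations of each reward under unit noise, $\varepsilon=1/(n+1)$. Solving the estimated game exactly then needs asymptotically $\pi$ times as many samples as the capped strategy.

The constant arises because the opponent's gain is proportional to $|\mu(s)|$. An equilibrium of a Gaussian matrix game has $|\mu|^2\approx\pi/A$, against $1/A$ for uniform play. Berg & Engel (1998) computed the distribution of equilibrium weights by the replica method. We prove the version we need, which covers all approximate equilibria.

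## 6. Conclusion

In a Gaussian model on regular kernels, we computed the loss of the minimizers of the POBR and showed that simultaneous moves turn a linear loss into a square-root one. With many actions, greedy extraction costs an avoidable factor $\sqrt\pi$.

The model is not the exact protocol of Pérolat et al., who used sparse rewards, random batches, few actions and an $\mathcal L_2$ loss. It isolates a mechanism and does not predict their curves.

Three questions remain open. Our results describe fixed points and do not show that the softened iteration reaches one. They do not cover non-uniform sampling or structured features. Finally, minimization of the unprojected residual is not feature-based in our sense and needs its own analysis.

## A. Proof of Theorem 1

Throughout, $N$ is large and constants may change from line to line. The subspace $V$ is uniformly distributed. For a matrix $B$, write $B_V$ for the map $\Pi B:V\to V$.

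### A.1. Determinants of Random Compressions

**Lemma 1.** *Let $L$ be a real $N\times N$ matrix and $0<\lambda\le N$. Suppose that $J=(I+\lambda L)^{-1}$ exists and $\|J\|_F^2\le\operatorname{tr}J$. Let $B=L+H$, with $\operatorname{rank}H\le1$ and $\|H\|\le N$. Then*

$$\mathbb E\det(B_V)^2\le N^C\left(\frac{\det(I+\lambda L)}{\lambda^d\binom Nd}\right)^2 .$$

*The bound also holds if, given three mutually orthogonal nonzero vectors, $V$ is conditioned to contain two of them and to be orthogonal to the third.*

*Proof.* **Step 1: an exact representation.** We use anticommuting variables, a standard device for moments of determinants. Take the exterior algebra on generators $e_{ai}$, with $1\le a\le4$ and $1\le i\le N$. Give it the bilinear pairing for which ordered monomials are orthonormal. Put

$$\Omega_{ab}=\sum_ie_{ai}e_{bi},\qquad\mathfrak p=\Omega_{12}\Omega_{34}-\Omega_{13}\Omega_{24}+\Omega_{14}\Omega_{23},$$

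$$\mathfrak b=\sum_{i,j}B_{ij}(e_{1i}e_{2j}+e_{3i}e_{4j}).$$

For a column $\phi$ of $\Phi$, put $\phi^a=\sum_i\phi_ie_{ai}$. Expanding the determinants gives
$$\det(\Phi^\top B\Phi)^2=\Big\langle\prod_\phi\phi^1\phi^2\phi^3\phi^4,\ e^{\mathfrak b}\Big\rangle.$$
Wick's formula gives $\mathbb E\,\phi^1\phi^2\phi^3\phi^4=\mathfrak p$. Hence $\mathbb E\det(\Phi^\top B\Phi)^2=\langle\mathfrak p^d,e^{\mathfrak b}\rangle$.

Let $x,y,z$ be independent standard complex Gaussians. Let $X$ be the antisymmetric $4\times4$ matrix with

$$(X_{12},X_{34},X_{13},X_{24},X_{14},X_{23})=(x,\bar x,y,-\bar y,z,\bar z).$$

Then $XX^*=\chi^2I$, where $\chi^2=|x|^2+|y|^2+|z|^2$. Put $\mathfrak x=\sum_{a<b}X_{ab}\Omega_{ab}$. The $\Omega_{ab}$ commute, so $\mathbb E e^{t\mathfrak x}=e^{t^2\mathfrak p}$. Thus $\langle\mathfrak p^d,e^{\mathfrak b}\rangle/d!$ is the expected coefficient of $t^{2d}$ in $F(t)=\langle e^{t\mathfrak x},e^{\mathfrak b}\rangle$.

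For antisymmetric matrices $M,K$, the Pfaffian summation formula (see Stembridge, 1990) gives
$$\Big(\sum_{|S|\text{ even}}\operatorname{Pf}M_S\operatorname{Pf}K_S\Big)^2=\det(I-MK).$$
The antisymmetric matrix of $\mathfrak b$ is $(E\otimes I)\mathcal B$, where $E$ is a signed permutation and $\mathcal B=\operatorname{diag}(B^\top,B,B^\top,B)$. On the circle $|t|=\lambda/\chi$ we therefore have $|F(t)|\le M_*$, where

$$M_*^2=\max_{Z\in U(4)}|\det(I+\lambda(Z\otimes I)\mathcal B)|.$$

Cauchy's estimate and $\mathbb E\chi^{2d}=(d+2)!/2$ give
$$\mathbb E\det(\Phi^\top B\Phi)^2\le\tfrac12d!(d+2)!\,\lambda^{-2d}M_*.$$
Now $\det(\Phi^\top B\Phi)=\det(\Phi^\top\Phi)\det B_V$, the factors are independent, and $\mathbb E\det(\Phi^\top\Phi)=N!/(N-d)!$. By Jensen's inequality,

$$\mathbb E\det(B_V)^2\le\binom{d+2}2\binom Nd^{-2}\lambda^{-2d}M_* .$$

**Step 2: bounding $M_*$.** Let $\mathcal J=\operatorname{diag}(J^\top,J,J^\top,J)$ and $K=\mathcal J+(Z\otimes I)(I-\mathcal J)$. The hypothesis says $\langle J,I-J\rangle_F\ge0$. Since $\operatorname{Re}\operatorname{tr}Z\le4$,

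$$\|K\|_F^2=4\|J\|_F^2+4\|I-J\|_F^2+2\operatorname{Re}(\operatorname{tr}Z)\langle J,I-J\rangle_F\le4N.$$

By the AM–GM inequality, any $4N-4$ singular values of $K$ have product at most $e^2$.

The hypothesis also gives $\|J\|_F\le\sqrt N$. So $(I+\lambda(Z\otimes I)\mathcal B)\mathcal J$ differs from $K$ by a matrix of rank at most four and norm at most $N^3$. Interlacing of singular values bounds its determinant by $N^C$. Hence $M_*\le N^C\det(I+\lambda L)^2$.

**Step 3: conditioning.** Suppose $V$ is uniform subject to $V_0\subset V\subset V_1$. Require it also to contain a unit vector $q\in V_1\cap V_0^\perp$. Form $\Phi$ from a basis of $V_0$, the vector $q$, and Gaussian columns in $V_1\cap V_0^\perp$. The new mean of $\det(B_V)^2$ is a constant times $\mathbb E\det(\Phi^\top B\Phi)^2$, so it is a nonnegative quartic form in $q$. Its spherical average is the old mean.

Quartic forms make up a rotation-invariant space of dimension at most $N^4$, whose reproducing kernel is bounded by that dimension. The new mean is therefore at most $N^4$ times the old one.

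An orthogonality constraint is handled in the same way, using $\det B_V=\det B\cdot\det (B^{-1})_{V^\perp}$ and continuity in $B$. Three constraints cost at most $N^{12}$. □

### A.2. Counting Atypical Zeros

Fix a reward and let $R$ be its residual. Almost everywhere, $R'(Q)=L=I-\gamma P$, where $P$ is the kernel on triples of a joint strategy. A null subset of $\mathbb R^N$ meets almost every $V$ in a null subset of $V$, so points of non-differentiability do not affect the integrals below.

Call $Q$ *balanced* if
$$N^{-2}\le|R|/|Q|\le N^2\quad\text{and}\quad|\langle Q,R\rangle|\le N^{-4}|Q||R|.$$
Call it *typical* if $|\xi-\sigma g|\le N^{-3}|\xi|$ for some $\sigma>0$ and $g\in\mathcal G$.

Let $\eta=N^{-10}$, and let $\varphi$ be the density of $\mathcal N(0,\eta^2I)$ on $V$. Let $\mathcal D(Q)$ be the $(d-1)$-dimensional Jacobian of $\Pi L$ on $V\cap Q^\perp$. For a Borel set $E$ of balanced points, put

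$$\mathcal I(E)=\mathbb E\int_{V\cap E}\varphi(\Pi R(Q))\,\frac{\mathcal D(Q)}{|Q|}\,dQ .$$

**Lemma 2.** *Assume $\ell\le\delta/2$ or $\gamma\le2\sqrt2-2$. Uniformly in the reward and in smaller discounts:*

*(a) $\mathcal I(E)\le e^{O(N\log N)}\int_E|Q|^{-N}dQ$.*

*(b) If the points of $E$ are atypical and satisfy $e^{-N^2}\le|Q|\le e^{N^2}$, then $\mathcal I(E)\le N^Cp_{\mathcal G}$.*

*Proof.* **Step 1: Lemma 1 applies.** The positive function $\lambda^{-d}\det(I+\lambda L)$ tends to infinity at $0$ and at $\infty$. At a minimizer $\lambda_*$, differentiation gives $\operatorname{tr}J=N-d$.

With $\beta=\lambda_*/(1+\lambda_*)$, we have $J=(1-\beta)(I-\beta\gamma P)^{-1}$. This matrix is nonnegative, has row sums $w=(1-\beta)/(1-\beta\gamma)$, and has diagonal entries in $[1-\beta,w]$. It follows that $\beta\ge\delta$ and $\lambda_*=O(1)$.

Suppose $\ell\le\delta/2$. Each row of $(I-\beta\gamma P)^{-1}$ is the mean of a vector of discounted visit counts. Jensen's inequality and $2\ell\le\beta$ give

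$$\frac{\|J\|_F^2}N\le(1-\beta)^2\Big(\frac1{1-\beta^2}+2\ell\Big)\le1-\beta\le\frac{\operatorname{tr}J}N .$$

Suppose instead $\gamma\le2\sqrt2-2$. A row with diagonal entry $j$ contributes at most $j^2+(w-j)^2-j$ to $\|J\|_F^2-\operatorname{tr}J$. This is convex in $j$ and nonpositive at $j=w$. It is nonpositive at $j=1-\beta$ because
$$\gamma\big(\beta+\sqrt{\beta(1-\beta)}\big)\le\gamma(1+\sqrt2)/2\le1.$$

In both cases Lemma 1 holds at $\lambda_*$. By minimality, its bound holds at every $\lambda>0$.

**Step 2: the density of $\mathcal I$.** Let $\omega_n$ be the area of the unit sphere of $\mathbb R^n$. By polar coordinates, for $F\ge0$,

$$\mathbb E\int_VF\,dQ=\frac{\omega_d}{\omega_N}\int_{\mathbb R^N}|Q|^{d-N}\,\mathbb E[F\mid Q\in V]\,dQ .$$

Fix $Q$, put $q=Q/|Q|$, and let $R_\perp$ be the component of $R$ orthogonal to $q$. Given $Q\in V$, the vector $y=\Pi R_\perp$ has the length of the projection on $\mathbb R^{d-1}$ of a uniform vector of length $|R_\perp|$ in $\mathbb R^{N-1}$. That projection has density at most $|R_\perp|^{1-d}\omega_{N-d}/\omega_{N-1}$. Since $|\Pi R|\ge|y|$,

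$$\mathbb E[\varphi(\Pi R)\mid Q\in V]\le\eta^{-1}|R_\perp|^{1-d}\,\omega_{N-d}/\omega_{N-1}.$$

Given $y$ as well, $V$ is uniform among subspaces containing $Q,y$ and orthogonal to $R_\perp-y$. With $(e_i)$ the standard basis,
$$\mathcal D^2=\sum_i\det\big((L+(e_i-Lq)q^\top)_V\big)^2.$$
Lemma 1 therefore bounds the conditional mean of $\mathcal D$ by $N^C\lambda^{-d}\det(I+\lambda L)/\binom Nd$.

Choose any $\lambda$ within a factor $1\pm N^{-4}$ of $\lambda(Q)$, and put $z=Q+\lambda R$. Up to factors $1+O(N^{-4})$, we have $|Q|^2=(1-\delta)|z|^2$ and $\lambda^2|R_\perp|^2=\delta|z|^2$. Put $\mathcal E=\delta^{-d}(1-\delta)^{d-N}$. These relations and Stirling's formula give

$$|Q|^{d-N}(\lambda|R_\perp|)^{-d}\le\frac{2\sqrt{\mathcal E}}{|z|^N},\qquad\frac{\omega_d\omega_{N-d}}{\omega_{N-1}}\le N^C\sqrt{\mathcal E},\qquad\binom Nd\ge\frac{\mathcal E}{N+1}.$$

The exponential factors cancel. The density of $\mathcal I$ at $Q$ is thus at most

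$$N^C\,\frac{\det(I+\lambda L)}{\omega_N|z|^N}.\tag{3}$$

This implies (a).

**Step 3: changing variables.** For (b), cut $E$ into $N^{O(1)}$ pieces on which $\lambda$ can be held constant. The map $Q\mapsto z=Q+\lambda R(Q)$ is injective, since $U$ is a contraction in sup norm. Its Jacobian is $\det(I+\lambda L)$, so (3) becomes $N^C\,dz/(\omega_N|z|^N)$.

On each piece $|z/\lambda-\xi|\le N^{-3}|\xi|$. Hence $z$ is not a positive multiple of a point of $\mathcal G$. Such directions have uniform measure at most $p_{\mathcal G}$, and the radial integral is $O(N^2)$. □

### A.3. End of the Proof

The subspace $V$ is independent of $f$. So, outside an event of probability $Ce^{-cN}$,

$$|\eta\zeta|\le N^{-9},\qquad|\Pi f|\ge c|f|,\qquad\operatorname{dist}(Q^*[f],V)\ge c\,|Q^*[f]|.$$

Let $Q$ be a zero. From $\Pi f=\Pi(Q-UQ)$ we get $|f|,|R|\le C\sqrt N|Q|$. From $|Q-Q^*[f]|\le\sqrt N|R|/(1-\gamma)$ we get $|Q|\le C\sqrt N|R|$. In particular $|Q|,|R|\ge c/N$.

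Let $\bar R=R+\eta\zeta$ be the residual for $\bar r$. Then $Q$ is balanced for $\bar R$, and replacing $R$ by $\bar R$ moves $\xi$ by $O(N^{-9})$. It suffices to show that $Q$ is typical for $\bar R$.

The zero solves $\Pi\bar R(Q)=\eta\Pi\zeta$, whose right-hand side has density $\varphi$. Homogeneity gives $LQ=\bar R+\bar r$. Hence $|\det L_V|\le2N\mathcal D/|Q|$ whenever $|\Pi\bar R|\le1$. By the area formula, the expected number of zeros in a balanced set $E$, on the event above, is at most $2N\mathcal I(E)$. Lemma 2(b) now handles $|Q|\le e^{N^2}$.

Larger zeros lie in the set $\{|\langle Q,\bar R(Q)\rangle|\le|Q|\}$. Along the direction $\mathbf 1$, the function $\langle Q,\bar R(Q)\rangle$ is quadratic with leading coefficient $1-\gamma$ in arc length. The part of this set with $|Q|\le M$ therefore has volume $O(\sqrt M(2M)^{N-1})$. Summing Lemma 2(a) over dyadic shells bounds the expected number of such zeros by $e^{O(N\log N)-N^2/2}$. □

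## B. Proof of Theorem 2

### B.1. Three Estimates

Let $D[f]$ be the optimal $Q$-function for the reward $|f|$ when both players maximize. Changing the reward by $f$ changes $Q_{\mu,\nu}$, $Q_\mu$ and $Q_\beta$ by at most $D[f]$. By the resolvent identity, changing the discount from $\gamma$ to $\delta\gamma$ changes $Q_{\mu,\nu}[f]$ by at most $(1-\delta)D[D[f]]$.

**Lemma 3.** *Let $q\ge1$ satisfy $m^{1/q}\le\gamma^{-1/2}$. If a random reward has $\|f(x)\|_{L^q}\le b$ for all $x$, then $\|D[f](x)\|_{L^q}\le b/(1-\sqrt\gamma)$. The largest possible contribution of the steps from $k$ onward has $L^q$ norm at most $\gamma^{k/2}$ times this bound.*

*Proof.* We have $D(x)=|f(x)|+\gamma\sum_{s'}p(s'|x)\max D(s')$. Taking a maximum of $m$ variables multiplies the largest $L^q$ norm by at most $m^{1/q}$. Each step of the recursion thus contracts that norm by $\sqrt\gamma$. □

An event is *overwhelming* if it fails with probability $O(N^{-k})$ for every $k$. From now on the kernels are regular.

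**Lemma 4.** *Let $f,f'$ be combinations, with coefficients in $[-1,1]$, of a fixed number of independent standard Gaussian vectors. With overwhelming probability, uniformly in the coefficients and in $\beta$, the quantities*
$$\langle f,f'\rangle/N,\qquad\langle f',W_\beta[f]\rangle/N,\qquad|W_\beta[f]|^2/N$$
*differ negligibly from their means. The second mean is negligible.*

*Proof.* Clip the Gaussian coordinates at $\pm\log N$, and replace $Q_\beta$ by $k=\lceil\sqrt{\log N}\rceil$ steps of value iteration. The sup-norm error is negligible with overwhelming probability, and so is the change in the means.

The map $U$ is $\sqrt\Gamma$-Lipschitz in Euclidean norm. The truncated function is therefore $N^{o(1)}$-Lipschitz, and its entries are $O(\log N)$. Each of the three quantities becomes $N^{-1/2+o(1)}$-Lipschitz, so Gaussian concentration applies. Their Lipschitz constants in $\beta$ and in the coefficients are polylogarithmic, so a polynomial net gives uniformity.

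Finally, Gaussian integration by parts bounds the second mean by a constant times $\sup_P\operatorname{tr}[(I-\gamma P)^{-1}-I]/N\le\ell$. □

We also need the law of the matrix $M=Q_\beta[g](s)$. Fix $g$ outside $s$. Solving the Bellman equations at the other states for a given $M$ shows that $g(s)=M-\Psi(M)$, where $\Psi$ is $\gamma$-Lipschitz in sup norm. The map $M\mapsto g(s)$ is thus a bijection with Jacobian in $[(1-\gamma)^m,2^m]$. Also $|\Psi(0)|$ has bounded mean, by Lemma 3. Consequently:

(∗) *The density of $M$ is at most $1$. On each bounded set, it is bounded below by a positive constant depending only on that set, $\gamma$ and $m$.*

**Lemma 5.** *Let $e$ be negligible. With overwhelming probability, every strategy $\mu$ that is $\mathcal C$-greedy for a function within $e$ of $Q_\delta[g]$ in sup norm satisfies*
$$\operatorname{Loss}(\mu;\varrho g+\bar\varrho g')=\mathbb E\operatorname{Loss}(\mu^\circ;\varrho g+\bar\varrho g')+o(1).$$

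*Proof.* Let $\hat Q$ be the clipped and truncated version of $Q_\delta[g]$. Enlarge $e$, keeping it negligible, so that it covers this truncation and $e\ge\exp(-\sqrt{\log N})$. Put $h=\sqrt e$. For a matrix $M$, the function
$$\psi_i(t)=\max_{\mu\in\mathcal C}\big[\min_j(\mu^\top M)_j+t\mu_i\big]$$
is convex with slopes in $[0,1]$. Define

$$\tilde\mu_i=\frac{\psi_i(h)-\psi_i(0)}h,\qquad\Delta_i=\frac{\psi_i(h)+\psi_i(-h)-2\psi_i(0)}h\in[0,1].$$

If $\mu$ is $\mathcal C$-greedy for a matrix within $e$ of $M$, then $\psi_i(t)\ge\psi_i(0)-2e+t\mu_i$. Taking $t=\pm h$ gives $|\mu_i-\tilde\mu_i|\le2h+\Delta_i$.

The integral of $\Delta_i$ over constants added to row $i$ is at most $h$. By (∗), its mean at $M=Q_\delta[g](s)$ is negligible. Passing to $\hat Q(s)$ changes it by $O(e/h)$. At $\hat Q$, the average of $\Delta_i$ over states is $N^{-1/2+o(1)}$-Lipschitz in $g$, so it is negligible with overwhelming probability.

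Let $\hat\mu(s)$ be the projection on the simplex of $\tilde\mu$, computed at $\hat Q(s)$. All the strategies in the statement are then at negligible root-mean-square distance from $\hat\mu$.

Now compute $Q_\mu$ and $Q^*$ by $\lceil(\log\log N)^2\rceil$ Bellman steps with clipped rewards. The error is $o(1)$. The result is $\exp(O((\log\log N)^3))$-Lipschitz in the strategy and the reward, so replacing $\mu$ by $\hat\mu$ costs $o(1)$. What remains is an $N^{-1/2+o(1)}$-Lipschitz function of $(g,g')$, which concentrates. The same estimate applies to $\mu^\circ$, which identifies the mean. □

### B.2. Location and Existence of the Zeros

If $\delta=1$, the only zero is $Q^*[\hat r]$ and Lemma 5 concludes. Assume $\delta<1$.

**Location.** Write $r=a\hat r+\sqrt{1-a^2}\,\zeta_1$ with $a=(1+\tau^2)^{-1/2}$, and $\hat r=\sqrt{1-\eta^2}\,\zeta_2+\eta\zeta$, where $\zeta,\zeta_1,\zeta_2$ are independent standard Gaussians. Replacing $\hat r$ by $\zeta_2$ has a negligible effect on the estimates below. Define $\sigma_*>0$ by
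$$1+\sigma_*^2=\frac1{\delta(1-\theta(\delta))}.$$

Condition on $\zeta_1,\zeta_2$. Let $\mathcal G$ be a closed set of vectors $g_0$ with $|g_0|_\infty\le\log N$, for which Lemma 4 holds with $(\zeta_2,g_0)$ and Lemma 5 holds with
$$g=(\zeta_2+\sigma_*g_0)/\sqrt{1+\sigma_*^2}$$
and the reward $a\zeta_2+\sqrt{1-a^2}\,\zeta_1$. The correlation of these two vectors is $\varrho$, as Lemma 5 requires. By inner regularity, $\mathcal G$ can be chosen with $\mathbb E\,p_{\mathcal G}=O(N^{-k})$ for every $k$.

By Theorem 1, with probability tending to one every zero has $\xi$ within relative distance $N^{-2}$ of some $\sigma g_0$ with $g_0\in\mathcal G$. By (1) and Lemma 4, $\langle g_0,Y\rangle/N$ is negligible relative to $1+\sigma$. Moreover

$$|Y|^2/N=1+(1+\sigma^2)\,\theta(\beta)/\kappa,\tag{4}$$

with an error that is negligible relative to $1+\sigma^2$.

Equation (4) and $|Y|^2\ge\delta|\xi|^2$ give $|Y|^2\ge cN(1+\sigma^2)$. So the cosine of the angle between $\xi$ and $Y$ is negligible. By (2), this cosine equals $\sqrt\delta(\lambda\kappa-1)/\sqrt{1+\lambda^2\kappa}$. Hence $\lambda-1/\kappa$ and $\beta-\delta$ are negligible.

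Now (2) and (4) give, with negligible relative error,

$$\sigma^2=\kappa+(1+\sigma^2)\theta(\delta).$$

Since $\limsup\theta(\delta)<1$, the difference $\sigma-\sigma_*$ is negligible. By (1), a positive multiple of the zero is negligibly close to $Q_\delta[g]$ in sup norm. Lemma 5 gives the loss formula.

**Existence.** For $t\in[0,1]$, consider on $V$ the equation

$$\Pi(Q-tUQ)=\eta\Pi\hat r.\tag{5}$$

Choose an independent radius uniformly in $[1,2]$. When $|\eta\hat r|\le N^{-9}$, solutions on this sphere are balanced for the residual $Q-tUQ$, because its sup norm lies between $(1-\gamma)|Q|_\infty$ and $2|Q|_\infty$.

As a map of $(Q,t)$ on the sphere times $[0,1]$, the left side of (5) has Jacobian at most $2\sqrt N\,\mathcal D$. Apply the area formula and average over the radius. Lemma 2(b), at discount $t\gamma$, bounds the expected number of atypical solutions by $N^Cp_{\mathcal G}$. Take $\mathcal G$ from Lemma 4. Then with probability tending to one, all solutions are typical.

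A solution is a zero for the reward $\eta\hat r$ and the discount $t\gamma$, with $|\xi|\ge c/\sqrt N$ and
$$Y=\eta\hat r+W_{t\beta}[\eta\hat r+\xi].$$
As above, typicality makes the cosine negligible. So $\beta=\delta+o(1)$, and (2) gives $\kappa|Y|^2=(1+o(1))|\xi|^2$. But Lemma 4 gives $\kappa|Y|^2\le(\bar\theta+o(1))|\xi|^2$, a contradiction.

Thus (5) has no solution on the sphere for any $t$. Its Brouwer degree in the ball is one at $t=0$, hence also at $t=1$. Dividing the resulting solution by $\eta$ gives a zero of the POBR.

### B.3. Garnets

In-degrees are binomial with bounded mean, so $\Gamma\le\log N$ with high probability. For a small $c>0$, exploring to depth $k=c\log N$ from a triple reveals at most $N^{1/4}$ states. It repeats a state with probability $O(N^{-1/2})$. Markov's inequality then gives $\ell=O(N^{-1/4}+\gamma^k)$ with high probability. This proves regularity.

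Let $A_1=A_2=A$. By Lemma 3, we may truncate $W_\beta$ at a large fixed depth, uniformly in $\beta$. Neighborhoods of that depth of two triples are asymptotically independent trees. So $\theta(\beta)$ converges in probability, uniformly in $\beta$, to $\kappa\,\mathbb Ew^2$, where $w$ is the continuation value on the random tree.

If $M$ has i.i.d. symmetric entries, then $\operatorname{val}M$ is symmetric, since $\operatorname{val}(-M^\top)=-\operatorname{val}M$. It is also at most the largest row mean $\bar M_i$. Hence
$$\mathbb E(\operatorname{val}M)^2\le2A\,\mathbb E(\bar M_1)_+^2=\mathbb EM_{11}^2.$$
By induction on the depth, $w_k$ is symmetric and $\mathbb Ew_{k+1}^2\le\delta^2(1+\mathbb Ew_k^2)$ for $\beta\le\delta$. Therefore $\kappa\,\mathbb Ew^2\le\delta/(1+\delta)\le1/2$. □

## C. Proofs of Theorems 3 and 4

### C.1. Reduction for Feature-Based Algorithms

In the *comparison model*, the reward is $\varrho g+\bar\varrho g'$ and $g'$ is independent of $(g,\mu)$. The strategy $\mu$ may depend on $g$ in any way. An opponent is *local* if $\nu(s)$ depends only on $(g,\mu)$ and $g'(s)$.

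We use two truncations repeatedly. By Lemma 3, plays can be stopped after a large fixed number $k$ of steps. Under any strategies, their law then has density at most $m^k$ with respect to uniform play, which is independent of the rewards. Since $\ell\to0$, plays that repeat a state contribute $o(1)$ to expected returns.

**Lemma 6.** *Suppose that, in the comparison model with $\bar\varrho^2=\varepsilon$, local opponents force expected loss at least $b-o(1)$ on every $\mu$. Then every feature-based algorithm has expected loss at least $b-o(1)$.*

*Proof.* Write $r=a\Pi\hat r+e$. The vector $a\Pi\hat r$ is rotation invariant. Rescaling it by an independent chi variable writes it as $\varrho_Ng$, with $g$ standard Gaussian and $\varrho_N\to\sqrt{1-\varepsilon}$ in every $L^q$.

Given $\Phi$, $\Pi\hat r$, $g$ and the output $\mu$, the vector $e$ is centered Gaussian with covariance $I-a^2\Pi$. With high probability this matrix is entrywise within $o(1)$ of $\varepsilon I$. So the restriction of $e/\sqrt\varepsilon$ to any $k+1$ distinct states is within $o(1)$ of a standard Gaussian in total variation.

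Run the local opponent with $e/\sqrt\varepsilon$ in place of $g'$. The probability and the reward of a play depend on $e$ only at its own states, and rewards have bounded second moments. By the two truncations, the expected return is within $o(1)$ of its value in the comparison model. The law of $Q^*[r]$ is the same in both settings. □

### C.2. Proof of Theorem 3

Since $1-\delta\le\varepsilon$, Lemma 3 gives $\bar\theta=O(\varepsilon)$. Theorem 2 therefore applies, and both $\bar\varrho^2$ and $1-\varrho$ are $\Theta(\varepsilon)$. The strategy $\mu^\circ$ is optimal for $g$ at discount $\delta\gamma$, so $\mathbb E\operatorname{Loss}(\mu^\circ;g)=O(\varepsilon)$.

**MDPs.** Here $Q_\mu$ is linear in the reward, so $g'$ averages out:

$$\mathbb E\operatorname{Loss}(\mu^\circ;\varrho g+\bar\varrho g')=(1-\varrho)\,\mathbb E\operatorname{avg}Q^*[g]+\varrho\,\mathbb E\operatorname{Loss}(\mu^\circ;g).$$

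Lemma 3 bounds $\mathbb E\operatorname{avg}Q^*[g]$ above. To bound it below, take the largest immediate reward at each state. The maximum of i.i.d. Gaussians is independent of its location, so this policy earns $\frac\gamma{1-\gamma}\mathbb E\max_{i\le A}g_i>0$. The loss is $\Theta(\varepsilon)$.

**Games, upper bound.** Replacing $\varrho g+\bar\varrho g'$ by $g$ changes the expected loss by $O(\bar\varrho)$, by Lemma 3. The loss is thus $O(\sqrt\varepsilon)$.

**Games, lower bound.** Take any $\mu$ in the comparison model, and let $\nu^*$ be optimal for the minimizer under the reward $g$. Call $s$ *mixed* if $\nu^*(s)$ gives probability at least $c_0=1/(2A)$ to each of the first two columns. This holds whenever $Q^*[g](s)$ is near the identity matrix. By (∗), each state is mixed with probability at least $c>0$.

Put $Z_j(s)=(\mu(s)^\top g'(s))_j$. At mixed states, modify $\nu^*$ by moving mass $c_0$ between the first two columns, toward the one with smaller $Z_j(s)$. This opponent is local. Given $(g,\mu)$, its modifications are independent across states and have mean zero.

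Expectations factorize along plays without repeated states. Up to $o(1)$, the expected return from $g$ is therefore that of $(\mu,\nu^*)$, which is at most $\mathbb E\operatorname{avg}Q^*[g]$. The expected reward from $g'$ is zero at an unmixed state. At a mixed state it is
$$-c_0\,\mathbb E|Z_1-Z_2|\le-c_0/\sqrt A.$$

The state $s_1$ is independent of $g$, so it is mixed with probability at least $c$. The expected loss is thus at least $c'\bar\varrho-C(1-\varrho)-o(1)$, which is $\Omega(\sqrt\varepsilon)$ for small $\varepsilon$. Theorem 2 transfers this to greedy strategies, and Lemma 6 to feature-based algorithms. □

### C.3. Gaussian Matrix Games

Now $A\to\infty$. An event is *rare* if its probability is at most $\exp(-A^c)$ for some $c>0$.

We use Gordon's inequality in the form of Thrampoulidis et al. (2015, Theorem 3). For a standard Gaussian matrix $G$, independent standard Gaussian vectors $h,h'$, compact sets $\mathcal X,\mathcal Y$ and continuous $\psi$,

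$$\Pr\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\,[x^\top Gy+\psi(x,y)]<t\Big)\le2\Pr\Big(\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\,[\,|y|\langle h,x\rangle+|x|\langle h',y\rangle+\psi(x,y)]\le t\Big).$$

We call the min-max on the right the *auxiliary value*.

**Lemma 7.** *Outside a rare event, a standard Gaussian $A\times A$ matrix $G$ satisfies:*

*(i) $\|G\|\le3\sqrt A$ and $|\operatorname{val}G|\le A^{-3/4}$.*

*(ii) Every distribution $\mu$ with $\min_j(\mu^\top G)_j\ge-3A^{-2/3}$ has $A|\mu|^2=\pi+O(\alpha)$.*

*(iii) Some distribution with $\max_i\mu_i\le(1+\alpha)/A$ has $\min_j(\mu^\top G)_j\ge-2/(\alpha\sqrt A)$.*

*Proof.* Let $S_+$ be the set of nonnegative unit vectors. The estimates on $h,h'$ below hold outside rare events, by Bernstein's inequality.

(i) The norm bound is standard. Put $t=A^{-3/4}$. If $\operatorname{val}G>t$, then
$$\min_{x\in S_+}\max_{y\in S_+}\,[-x^\top Gy+t|x|_1|y|_1]<0.$$
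In the auxiliary problem choose $y=h'_+/|h'_+|$, which has $|y|_1\ge\sqrt A/2$. The auxiliary value is then at least
$$|h'_+|-\big|(h+\tfrac12A^{-1/4}\mathbf 1)_-\big|.$$
The squares of these two terms have means differing by $\Omega(A^{3/4})$, so this quantity is positive outside a rare event. Symmetry of $\operatorname{val}G$ gives the other side.

(ii) For such a $\mu$, the vector $x=\mu/|\mu|$ satisfies $\max_{y\in S_+}(-x^\top Gy)\le3A^{1/3}$. Let

$$\mathcal X=\{x\in S_+:\ \big||x|_1/\sqrt A-1/\sqrt\pi\big|\ge\alpha\}.$$

The vector $x_*=h_-/|h_-|$ has $|x_*|_1/\sqrt A=1/\sqrt\pi+O(A^{-1/4})$. Hence every $x\in\mathcal X$ has $|x-x_*|\ge\alpha/2$, which gives $\langle h,x\rangle\ge-|h_-|(1-\alpha^2/8)$. The auxiliary value is at least
$$|h'_+|-|h_-|(1-\alpha^2/8)\ge c\alpha^2\sqrt A>4A^{1/3}.$$
So $\mu/|\mu|\notin\mathcal X$. Its $\ell_1$ norm is $1/|\mu|$, which proves (ii).

(iii) Let $\mathcal X=\{x:|\sqrt A\,x_i-1|\le\alpha/3\text{ for all }i\}$, and apply Gordon's inequality to
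$$\min_{y\in S_+}\max_{x\in\mathcal X}\,[x^\top Gy+|y|_1/\alpha].$$
Choosing $x_i=(1+\frac\alpha3\operatorname{sign}h_i)/\sqrt A$ bounds the auxiliary value below by

$$c\alpha\sqrt A-\Big(\sum_j(2|h'_j|-1/\alpha)_+^2\Big)^{1/2}>0 .$$

By homogeneity in $y$ and the minimax theorem, some $x\in\mathcal X$ has $(x^\top G)_j\ge-1/\alpha$ for all $j$. Take $\mu=x/|x|_1$. □

Let $f(x)=\operatorname{val}g(s)$, where $s$ is the state of $x$. Since $\operatorname{val}$ is 1-Lipschitz in sup norm, $|W_\beta[g]|\le D[f]$. Lemma 7(i), together with $|\operatorname{val}G|\le\max|G_{ij}|$ on the exceptional event, gives $\|f(x)\|_{L^q}=O(A^{-3/4})$ for $q=A^c$ with $c$ small. By Lemma 3 and Markov's inequality, uniformly in the kernel,

$$\|W_\beta[g](x)\|_{L^2}=O(A^{-3/4}),\qquad\text{and}\quad|W_\beta[g](s)|_\infty>A^{-2/3}\text{ is rare}.\tag{6}$$

### C.4. Proof of Theorem 4

Below, $N\to\infty$ first and then $A\to\infty$.

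**Lemma 8.** *Consider the comparison model with $\bar\varrho$ bounded away from zero, and fix $b\ge1$. Suppose the following hypotheses hold at each state outside a rare event.*

*(a) If $\sqrt A|\mu(s)|\ge b-o(1)$, then a local opponent forces expected loss at least $(b\bar\varrho-o(1))\Lambda_A$.*

*(b) If $\sqrt A|\mu(s)|\le b+o(1)$ and $\varrho\min_j(\mu(s)^\top g(s))_j\ge-o(u_A)$, then the expected loss is at most $(b\bar\varrho+o(1))\Lambda_A$.*

*Proof.* By (6), $\mathbb E\operatorname{avg}Q^*=o(u_A)$. Call a state *exceptional* if the hypothesis or Lemma 7(i) fails there. By Lemma 3 with $q=O(\log A)$, such states contribute $o(u_A)$ under any strategies.

(a) At other states $|g(s)^\top\mu(s)|^2\le9A|\mu(s)|^2$. So the $\lceil A/2\rceil$ columns with smallest $(\mu(s)^\top g(s))_j$ all have this quantity at most $5|\mu(s)|$. Among them, let the opponent choose the one with smallest $Z_j(s)=(\mu(s)^\top g'(s))_j$.

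Given $(g,\mu)$, the $Z_j(s)$ are independent $\mathcal N(0,|\mu(s)|^2)$ variables. Their minima are independent of their locations, and the dynamics depends only on the locations. Each step after the first therefore has expected reward at most

$$\big(5-(1-o(1))\bar\varrho\sqrt{2\log A}\big)|\mu(s)|\le-(b\bar\varrho-o(1))u_A .$$

Summing with weights $\gamma^t$ for $t\ge1$ proves (a).

(b) We use a change of measure, as in Russo & Zou (2016). Fix $(g,\mu)$ and let the opponent best respond. Given $g'$, the law of the states and columns $(s_t,j_t)_{1\le t\le k}$ has density at most $A^k$ with respect to its law under uniform columns. The latter does not depend on $g'$.

Let $F_k$ be the sum of $-Z_{j_t}(s_t)$ over the non-exceptional states among these $k$ steps, set to zero if a state repeats. For $\lambda>0$,

$$\mathbb Ee^{\lambda F_k}\le A^k\exp\!\Big(\frac{\lambda^2k(b+o(1))^2}{2A}\Big).$$

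Jensen's inequality and optimization in $\lambda$ give $\mathbb EF_k\le k(b+o(1))u_A$. A truncated discounted sum is a nonnegative combination of such partial sums. By the two truncations of C.1, the opponent gains at most $(b\bar\varrho+o(1))\Lambda_A$ from $\bar\varrho g'$. By hypothesis, it gains $o(u_A)$ from $\varrho g$. □

We now finish the proof. By (6), $\bar\theta=O(A^{-3/2})$. So Theorem 2 applies, with $\bar\varrho\to\sqrt\varepsilon$, and it remains to evaluate each strategy in the comparison model.

**Uniform strategy.** Take $\mathcal C$ to be a single point. This strategy is independent of the whole reward, so Lemma 8 applies with $\varrho=0$ and $b=1$. The ratio is $1$.

**Greedy strategy.** By (6) and Lemma 7(i), outside a rare event,
$$\min_j(\mu^\circ(s)^\top g(s))_j\ge\operatorname{val}g(s)-2|W_\delta[g](s)|_\infty\ge-3A^{-2/3}.$$
Lemma 7(ii) then gives both hypotheses of Lemma 8 with $b=\sqrt\pi$. The ratio is $\sqrt{\pi\varepsilon}$.

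**Capped strategy.** Here $1\le A|\mu^\circ(s)|^2\le1+\alpha$. By (6) and Lemma 7(iii), outside a rare event,
$$\min_j(\mu^\circ(s)^\top g(s))_j\ge-\frac2{\alpha\sqrt A}-2A^{-2/3}=-o(u_A).$$
Lemma 8 applies with $b=1$. The ratio is $\sqrt\varepsilon$.

**Feature-based algorithms.** Every distribution over $A$ actions has $\sqrt A|\mu(s)|\ge1$. Lemma 8(a) with $b=1$, followed by Lemma 6, gives the lower bound. □
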